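# Tight Bounds on Treatment Effects in Linear Generative Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Balazadeh, Syrgkanis and Krishnan (2022). It concerns linear structural causal models on an arbitrary acyclic graph, and states that optimizing the average treatment derivative over a Wasserstein ball around the data recovers the optimal bounds in the limit. We prove it in two paragraphs, under the same hypotheses and with no auxiliary lemmas. The models whose effect misses the optimal interval by a fixed margin generate a closed set of distributions, and this set does not contain the true distribution. A shrinking ball that contains the true distribution must eventually avoid it. The argument uses no weak convergence and no sequences of optimizers, and it treats both bounds at once.

## 1 Introduction

When a treatment and its outcome have an unobserved common cause, observational data may be compatible with many values of the treatment effect. Partial identification asks for the smallest interval containing all of them. Such an interval is often enough for a decision, for instance when it determines the sign of the effect.

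Balazadeh et al. (2022) estimate this interval with generative models. They minimize and maximize the average treatment derivative (ATD) over the models that respect the causal graph and lie within Wasserstein distance $\alpha_n$ of the empirical distribution. Their Theorem 1 says that, for linear models, the resulting bounds are asymptotically tight. Its proof follows a sequence of optimizers through feasible sets that change with the data, extracts a convergent subsequence, and identifies a weak limit in two ways.

Our approach is to study the models that must be rejected. Once an error margin is fixed, their distributions form a single set that depends neither on the data nor on the sample size. It is enough to know that this set is closed. This note contributes the following:

- We give a direct proof of the theorem (Appendix A). About the Wasserstein distance, it uses only the definition and the fact that it is a metric.
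- We read off from the proof a data-independent threshold on the radius, below which both bounds have a prescribed accuracy.
- We show by examples that the hypotheses on the search class and the radii, which the original paper introduces in its appendix, cannot be dropped.

## 2 Problem Setup & Background

Let $\mathbf V=(V_1,\dots,V_d)$ be real-valued observed variables, among them a treatment $T$ and an outcome $Y$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Data generating model.** A structural causal model (SCM) computes each $V_i$ from its observed parents $\mathbf{pa}(V_i)$ and its latent parents $\mathbf U_{V_i}\subseteq\mathbf U$ in a known acyclic graph $\mathcal G$. Replacing the equation for $T$ by $T=t$ defines the potential outcome $Y_t$, a function of $\mathbf U$. The true law of $\mathbf V$ is $P$, and the empirical law of $n$ observations is $P^n$.

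**Definition 1 (ATD and ATE).** The average treatment derivative, and the average treatment effect between doses $t_0$ and $t_1$, are

$$
\mathrm{ATD}=\mathbb E\left[\frac{\partial Y_t}{\partial t}\Big|_{t=T}\right],
\qquad
\mathrm{ATE}=\mathbb E\,[Y_{t_1}-Y_{t_0}].
$$

**Wasserstein distance.** Let $\mathcal P_1$ be the set of probability laws on $\mathbb R^d$ with a finite first moment. For $Q,Q'\in\mathcal P_1$, let

$$
W_1(Q,Q')=\inf\big\{\mathbb E|\mathbf X-\mathbf X'| : \mathbf X\sim Q,\ \mathbf X'\sim Q'\big\},
$$

where the infimum is over all couplings. This is a metric on $\mathcal P_1$ (Villani, 2009, Chapter 6). All topological statements about laws refer to this metric.

## 3 Related Work

This note draws on generative causal models and on classical consistency arguments.

**Generative causal models.** The graph-constrained models used here come from Xia et al. (2021). The closest work to ours is Balazadeh et al. (2022), to whom Theorem 1 and Corollary 1 belong. We share with their proof the representation of $\mathbf V$ as a linear function of the noise, which we rederive, and the use of compactness and the triangle inequality. Their proof also passes between $W_1$ and weak convergence, applies Bolzano–Weierstrass to the optimizers, and reaches a contradiction through the continuous mapping theorem and uniqueness of weak limits. These steps are absent from ours.

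Tan et al. (2024) treat nonlinear Lipschitz SCMs with networks of growing size. Their analysis needs neural approximation theory, and it confines the limit points of the estimated bound to an interval. They also show that consistency for the ATE can fail without regularization. Zhu et al. (2026) study a penalized formulation for discrete SCMs.

**Consistency by separation.** The idea of excluding a compact set of wrong parameters all at once goes back to Wald (1949), and to Redner (1981) for non-identified models. The same topological principle underlies the maximum theorem of Berge (1963). Manski and Tamer (2002) and Chernozhukov et al. (2007) develop it for level-set estimators of identified sets. Following their route here would mean controlling a sample criterion uniformly, proving Hausdorff convergence of parameter sets, and then transferring that convergence to the effect. We avoid these stages by defining the wrong models through their effects and separating their laws from $P$.

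Comparing two generators by giving them the same noise is the device behind Theorem 1 of Arjovsky et al. (2017). Neither this device nor the separation principle is new. Our contribution is the short proof obtained by combining them, which invokes none of the results mentioned in this section.

## 4 Partial Identification by Separation

We fix the model class and the hypotheses in Section 4.1 and state the results in Section 4.2.

### 4.1 Linear $\mathcal G$-constrained generative models

**Definition 2 (Linear $\mathcal G$-constrained model).** Let $\mathbf U$ be a finite vector of independent $\mathrm{Unif}(0,1)$ variables, one for each latent node of $\mathcal G$. A parameter $\theta\in\mathbb R^{|E|}$ assigns a coefficient to each edge in the edge set $E$ of $\mathcal G$, and defines the SCM

$$
V_i=\boldsymbol\theta_i^\top\mathbf{pa}(V_i)+\hat{\boldsymbol\theta}_i^\top\mathbf U_{V_i},
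\qquad i=1,\dots,d. \tag{1}
$$

We denote its observed law by $P_\theta$ and its effects by $\mathrm{ATD}(\theta)$ and $\mathrm{ATE}(\theta)$.

Given a search space $\Theta\subseteq\mathbb R^{|E|}$, the *optimal bounds* $L$ and $H$ are the infimum and supremum of $\mathrm{ATD}(\theta)$ over

$$
\{\theta\in\Theta: P_\theta=P\}. \tag{2}
$$

The *estimated bounds* $\hat L_n$ and $\hat H_n$ are its infimum and supremum over

$$
\{\theta\in\Theta: P_\theta\in B_n\},
\qquad
B_n=\{Q\in\mathcal P_1: W_1(Q,P^n)\le\alpha_n\}. \tag{3}
$$

**Assumption 1.** The set $\Theta$ is closed and bounded, and $P=P_{\theta^\ast}$ for some $\theta^\ast\in\Theta$.

**Assumption 2.** The radii satisfy $W_1(P,P^n)\le\alpha_n$ and $\alpha_n\to0$.

This is the setting of Balazadeh et al. (2022). Besides their two numbered assumptions, their Appendix A restricts the search to linear models, takes $\Theta$ closed and bounded, and uses (2) as the limiting problem. The choice $\alpha_n\to0$ is made in the proof of their Lemma 1. Their additional assumption of finite first moments holds automatically in (1).

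For i.i.d. data, radii satisfying Assumption 2 exist almost surely. The original paper obtains this from the theory of weak convergence, so we include a direct verification in Appendix C.

### 4.2 Theoretical guarantees and extension to ATEs

The theorem applies to every acyclic graph, whether or not the effect is identifiable. Appendix A contains the complete proof.

**Theorem 1 (Tight Bounds; Balazadeh et al., 2022).** *Under Assumptions 1 and 2, the optimal and estimated bounds are attained, and $\hat L_n\to L$ and $\hat H_n\to H$ as $n\to\infty$.*

The corresponding statement for treatment effects follows by rescaling (Appendix B).

**Corollary 1.** *Under the same assumptions, for any doses $t_0$ and $t_1$, the minimum and maximum of $\mathrm{ATE}(\theta)$ over (3) converge to its minimum and maximum over (2).*

**Remark.** The proof is deterministic and also applies to a single finite sample. For each $\epsilon>0$ it produces a number $\delta>0$ that does not depend on the data or on $n$. Whenever $W_1(P,P^n)\le\alpha_n<\delta/2$, we have

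$$
L-\epsilon<\hat L_n\le L\le H\le\hat H_n<H+\epsilon. \tag{4}
$$

## 5 Examples

These examples are not used in the proof. They explain why the theorem must be read with the hypotheses of Section 4.1. Throughout, the data are i.i.d. and, unless stated otherwise, $\alpha_n=W_1(P,P^n)+1/n$. These radii tend to zero almost surely, and every model in the search class within distance $1/n$ of $P$ is feasible.

**Closedness, radii and benchmark.** For $r\ge0$ and $\beta\in\mathbb R$, consider

$$
T=U,\qquad Y=\beta T+(2r-\beta)U,
$$

with true parameter $(r,\beta)=(0,0)$. The ATD is $\beta$ and the observed vector is $(U,2rU)$. Its distance from $P$ is exactly $r$: using the same $U$ gives the upper bound, and comparing the means of $Y$ gives the lower bound. Let $\Theta$ correspond to a set $S$ of pairs $(r,\beta)$.

- If $S=\{(0,0)\}\cup\big((0,1]\times\{1\}\big)$, which is bounded but not closed, then $H=0$ and $\hat H_n=1$ for all $n$.
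- If $S=\{(0,0),(1,1)\}$ and $\alpha_n=W_1(P,P^n)+1$, which does not tend to zero, then again $H=0$ and $\hat H_n=1$.
- Every pair $(0,\beta)$ generates $P$, so the bounds over all SCMs are infinite. Estimates from a bounded $\Theta$ cannot approach them. Thus the optimal bounds must be taken within the search class, as in (2).

**Boundedness.** Consider the graph $Z\to X\to Y$, $Z\to T\to Y$, with latent parents $U_0$ of $Z$, $U_1$ of $X$ and $Y$, and $U_2$ of $T$ and $Y$. Let $\Theta=\mathbb R^{|E|}$, and let $P$ be the law of

$$
(Z,X,T,Y)=(U_0,\ U_1,\ U_0+U_2,\ U_1+U_2).
$$

In any linear model on this graph, write $\beta$ and $\gamma$ for the coefficients of $T$ and $X$ in the equation for $Y$. The ATD is $\beta$, and

$$
\mathrm{Cov}(Z,Y)=\beta\,\mathrm{Cov}(Z,T)+\gamma\,\mathrm{Cov}(Z,X).
$$

Under $P$ this reads $0=\beta/12$, so $L=H=0$. Now, for arbitrary $\beta$, take

$$
Z=U_0,\quad X=Z/n+U_1,\quad T=Z+U_2,\quad
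Y=\beta T-n\beta X+(1+n\beta)U_1+(1-\beta)U_2 .
$$

Here $Y=U_1+U_2$, so only $X$ differs from its true value, and by at most $1/n$. Every $\beta$ is therefore feasible, and $(\hat L_n,\hat H_n)=(-\infty,\infty)$.

**Linearity of the search class.** On the unconfounded graph $T\to Y$, let the truth be the linear model $T=U_1$, $Y=U_2$. Suppose we allow all mechanisms for which $\partial Y_t/\partial t$ is bounded and continuous. Any such model with law $P$ has $\mathbb E Y_t=1/2$ on $[0,1]$, and hence has ATD zero. However, for arbitrary $\beta$, the model

$$
T=\frac{\lfloor nU_1\rfloor}{n},\qquad Y=U_2+\beta\,\frac{\sin(2\pi nT)}{2\pi n}
$$

lies within $1/n$ of $P$ and has ATD $\beta$. The estimated bounds are again infinite. This parallels the ATE counterexample of Tan et al. (2024).

## 6 Conclusion, Limitations and Future Work

The estimated bounds are tight because a shrinking ball containing $P$ eventually avoids any closed set that omits $P$. Linearity enters only to make the effect and the observed law continuous in the parameter.

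Like the original theorem, our result concerns exact optimizers under a $W_1$ constraint. It does not cover the Sinkhorn approximation or gradient-based training. The threshold $\delta$ in (4) depends on $P$ and $\Theta$, and we give no explicit lower bound on it. Such a bound for particular graphs and search spaces would turn (4) into a convergence rate.

## Appendix A. Proof of Theorem 1

*Proof.* Substitute the equations (1) into one another in topological order, first as they stand and then with the equation for $T$ replaced by $T=t$. Only sums and products of coefficients arise, so

$$
\mathbf V=A(\theta)\,\mathbf U,
\qquad
Y_t=g(\theta)\,t+b(\theta)^\top\mathbf U, \tag{5}
$$

where $A$, $g$ and $b$ are polynomial in $\theta$. Thus $\mathrm{ATD}(\theta)=g(\theta)$ is continuous. So is the map $\theta\mapsto P_\theta\in\mathcal P_1$, because running two models on the same noise gives

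$$
W_1(P_\theta,P_{\theta'})\le\|A(\theta)-A(\theta')\|\;\mathbb E|\mathbf U|.
$$

The sets (2) and (3) are therefore compact. Both contain $\theta^\ast$, so all four bounds are attained.

Fix $\epsilon>0$ and let

$$
K=\big\{P_\theta:\ \theta\in\Theta,\ g(\theta)\notin(L-\epsilon,\,H+\epsilon)\big\}.
$$

This set is a continuous image of a compact set, so it is closed. By the definition of $L$ and $H$, it does not contain $P$. Hence there is $\delta>0$ such that $W_1(P,Q)\ge\delta$ for all $Q\in K$. The ball $B_n$ contains $P$ and has diameter at most $2\alpha_n$, so it misses $K$ once $2\alpha_n<\delta$, which holds for all large $n$. For these $n$,

$$
L-\epsilon<\hat L_n\le L\le H\le\hat H_n<H+\epsilon,
$$

where the inner inequalities hold because $B_n$ contains $P$, and the two outer ones because $B_n$ misses $K$. ∎

**Remark.** The only property of the noise used above is $\mathbb E|\mathbf U|<\infty$. The theorem therefore holds for any fixed integrable latent distribution, including Gaussian noise.

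## Appendix B. Proof of Corollary 1

By (5), $\mathrm{ATE}(\theta)=(t_1-t_0)\,\mathrm{ATD}(\theta)$. Over either (2) or (3), the ATE bounds are thus the ATD bounds multiplied by $t_1-t_0$, with their order reversed if $t_1<t_0$. Theorem 1 gives the claim. ∎

## Appendix C. Existence of the Radii

Suppose the observations are i.i.d. from $P$. By (5), and because uniform noise is bounded, $P$ is supported on a compact set, say of diameter $D$. Given an integer $m\ge1$, split this set into finitely many Borel cells $C_j$ of diameter at most $1/m$. Couple $P$ and $P^n$ by matching mass $\min\{P(C_j),P^n(C_j)\}$ inside each cell and matching the remaining mass arbitrarily. This gives

$$
W_1(P,P^n)\le\frac1m+D\sum_j\big|P^n(C_j)-P(C_j)\big|.
$$

By the strong law of large numbers, almost surely the sum tends to zero for every $m$. Hence $W_1(P,P^n)\to0$ almost surely, and $\alpha_n=W_1(P,P^n)+1/n$ satisfies Assumption 2. ∎
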